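# Finding Community Structure with Performance Guarantees for Every Power-law Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularity is the standard score for dividing a network into communities, and its maximum cannot be approximated in general. For power-law networks with exponent $\beta$, Dinh and Thai obtained a factor $O(\log n)$ when $1<\beta\le2$. When $\beta>2$ they obtained a factor that depends on $\beta$ and is unbounded as $\beta$ approaches 2. We give a polynomial-time algorithm with the single factor $3.6$ for all $\beta\ge 2$. We then show that 2 is a threshold. There is a critical exponent $\beta^*\in[0.19,0.27]$ such that for $\beta^*<\beta<2$ the factor $O(\log n)$ is achievable, while $(\log n)^{1-\varepsilon}$ is not, unless NP has randomized quasi-polynomial algorithms. Below $\beta^*$ the problem has a polynomial-time approximation scheme.

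## I. Introduction

Social, biological and technological networks often have two features at once. Their degrees follow a power law, and their nodes form communities. Communities are commonly found by maximizing the *modularity* of Newman and Girvan [3], so it is natural to ask how much the degree distribution helps.

Without assumptions, modularity maximization is NP-hard [4] and admits no constant-factor approximation unless P = NP [5]. The general guarantees are therefore additive. The error was reduced from 0.4672 [5] to 0.42084 [7], and recently to 0.3790 [8]. These bounds say nothing when the optimum is small. DasGupta and Desai [6] gave a factor $O(\log d)$ for $d$-regular graphs with $d<n/(2\ln n)$, and an arbitrarily small additive error for dense graphs.

For power-law networks, Dinh and Thai [1] proved a factor $O(\log n)$ for $\beta>1$ and $2\zeta(\beta-1)$ for $\beta>2$. They later improved the second factor to $\zeta(\beta-1)/\zeta(\beta)+\varepsilon$ [2]. To our knowledge these are still the best published factors for this model. Table I compares them with our main result, Theorem 2.

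**Table I.** Approximation factors in power-law networks.

| Exponent | Earlier [1], [2] | This paper |
|---|---|---|
| $\beta>2$ | $\frac{\zeta(\beta-1)}{\zeta(\beta)}+\varepsilon$ | $\min\big\{3.6,\ \frac{\zeta(\beta-1)}{2\zeta(\beta)-1}+\varepsilon\big\}$ |
| $\beta=2$ | $O(\log n)$ | $3.6$ |
| $1<\beta<2$ | $O(\log n)$ | $O(\log n)$, and $(\log n)^{1-\varepsilon}$ is hard |
| $\beta^*<\beta\le1$ | none | $O(\log n)$, and $(\log n)^{1-\varepsilon}$ is hard |
| $0<\beta<\beta^*$ | none | $1+\varepsilon$ |

Our first contribution is the constant factor. It follows the plan of Raghavendra and Tan [9] (see also [10]): find a semidefinite solution with small average correlation $\eta$, then round it with Gaussian thresholds. Both steps need new ideas.

For the first step, conditioning in a hierarchy takes time $n^{\mathrm{poly}(1/\eta)}$, whereas $\beta=2$ requires $\eta$ of order $1/\log n$. Guruswami and Sinop [11] accelerated several hierarchy algorithms, but their cost is exponential in the number of adaptive stages. We use instead a random walk on the basic relaxation, which takes time $2^{O(1/\eta)}\mathrm{poly}(n)$.

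For the second step, the rounding must have an error of one sign that vanishes to second order on uncorrelated pairs. We achieve this by combining linearly scaled biases, as in [12], with a tensor square, in the spirit of Krivine [13].

Our second contribution concerns $\beta<2$. Hard instances of other problems have been embedded in power-law graphs before (see, e.g., [14]). For modularity, the rest of the network must have almost no community structure of its own. The exponent $\beta^*$ is the point below which no such network exists.

**Organization.** Section II fixes notation. Section III develops the semidefinite algorithm for arbitrary graphs. Section IV treats power-law networks, and Section V discusses what remains open.

## II. Preliminaries

Let $G$ be a simple graph with $n$ nodes, $m$ edges, adjacency matrix $A$ and degrees $d_i\ge1$. The *volume* of a set of nodes is the sum of their degrees. Put
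$$\mu_i=\frac{d_i}{2m},\qquad B_{ij}=\frac{A_{ij}}{2m}-\mu_i\mu_j,\qquad D=\sum_i\mu_i^2\le\frac{d_{\max}}{2m}.$$
The modularity $Q(\mathcal C)$ of a partition $\mathcal C$ is the sum of $B_{ij}$ over ordered pairs in a common part, including $i=j$. Its maximum is $Q_{\rm opt}\in[0,1]$. An algorithm has *factor* $R$ if it runs in polynomial time and, with probability at least $2/3$, returns a partition with $Q\ge Q_{\rm opt}/R$.

Let $\mathrm{OPT}=\max_{y\in\{\pm1\}^n}y^TBy$. Parts (a) and (b) below are the reduction to two communities from [1], [6].

**Lemma 1.**

(a) The division given by $y\in\{\pm1\}^n$ has modularity $\frac12y^TBy$.

(b) From any $\mathcal C$ one can compute $y\in\{\pm1\}^n$ with $y^TBy\ge Q(\mathcal C)$. Hence $Q_{\rm opt}\le \mathrm{OPT}\le2Q_{\rm opt}$.

(c) Every $x\in[-1,1]^n$ satisfies $x^TBx\le \mathrm{OPT}+D$.

*Proof.* Part (a) holds because the entries of $B$ sum to zero. For (b), give each community an independent random sign, so that $\mathbb E\,y^TBy=Q(\mathcal C)$, and apply the method of conditional expectations. For (c), independent signs with means $x_i$ give $\mathbb E\,y^TBy=x^TBx-\sum_i\mu_i^2(1-x_i^2)$. ∎

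*Quadratic Programming* (QP) asks for $\mathrm{val}(M)=\max_{\xi\in\{\pm1\}^N}\xi^TM\xi$, where $M$ is symmetric with zero diagonal. We use three published results.

* **(R1)** QP has an algorithm with factor $O(\log N)$ [15].
* **(R2)** Approximating QP within $(\log N)^{1-o(1)}$ is NP-hard under quasi-polynomial reductions [16, Theorem 1.4].
* **(R3)** For fixed $\varepsilon>0$ and graphs with $m=\Omega(n^2)$, a partition with $Q\ge Q_{\rm opt}-\varepsilon$ can be found in polynomial time [6, Proposition 3.9].

## III. Semidefinite Programming Based Algorithm

### A. The Semidefinite Program and The Walk

For a target value $\theta$, let $\mathcal K_\theta$ be the convex set of pairs $z=(x,X)$, with $x\in\mathbb R^n$ and $X$ symmetric, such that
$$K:=X-xx^T\succeq0,\qquad X_{ii}=1,\qquad |x_i-x_j|\le1-X_{ij}\quad\text{for all } i,j,\tag{1}$$
and $\sum_{i,j}B_{ij}X_{ij}\ge\theta$. If $\theta\le\mathrm{OPT}$, then $\mathcal K_\theta$ contains $(y,yy^T)$ for an optimal sign vector $y$.

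In this section inner products are weighted:
$$\langle x,x'\rangle=\sum_i\mu_ix_ix_i',\qquad \langle X,X'\rangle=\sum_{i,j}\mu_i\mu_jX_{ij}X'_{ij}.$$
The inner product of two pairs is the sum of these. Our goal is a point of $\mathcal K_\theta$ with small $\|K\|$.

> **Walk Algorithm** (Parameter $0<\eta\le1/2$)
>
> Let $\lambda=2/\eta$ and $s=1/(400\lambda^3)$. Start at any $z\in\mathcal K_\theta$, and make at most $\lceil20/s\rceil$ moves.
>
> i. If the current point has $\|K\|^2\le\eta$, return it.
>
> ii. Write $K=\sum_k\nu_ku_ku_k^T$ with orthonormal $u_k$. Let $g=\sum_k\pm\sqrt{\nu_k}\,u_k$, with independent uniform signs.
>
> iii. Let $p=\lambda\big((\sum_j\mu_jK_{ij}x_j)_i,\ -K/2\big)$.
>
> iv. Move to the point of $\mathcal K_\theta$ nearest to $z+sp+\sqrt s\,(g,0)$, and go to step i.

As usual for semidefinite programs, we describe the computations in exact arithmetic. The slack in the proof below absorbs a sufficiently small inverse-polynomial error in each move.

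**Lemma 2.** If $\theta\le\mathrm{OPT}$, the walk returns a point with probability at least $\frac12e^{-8/\eta}$.

*Proof.* Fix $z^*=(y,yy^T)\in\mathcal K_\theta$ and put $\Phi(z)=\exp(-\lambda\|z^*-z\|^2/2)$. All coordinates lie in $[-1,1]$, so $e^{-4\lambda}\le\Phi\le1$ on $\mathcal K_\theta$.

Consider a move from $z$ to $z'$. Let $f=y-x$ and $S=\langle K,ff^T\rangle=\mathbb E\langle g,f\rangle^2$. We have $\|g\|^2=\sum_i\mu_iK_{ii}\le1$, and hence $0\le S\le4$. Also $\|p\|\le2\lambda$. The identity $yy^T-X=ff^T+xf^T+fx^T-K$ gives
$$\langle p,z^*-z\rangle=\tfrac\lambda2\big(\|K\|^2-S\big).$$
Projection does not increase the distance to $z^*$, and $(\sqrt s+2\lambda s)^2\le1.21s$. Thus
$$\|z^*-z'\|^2\le\|z^*-z\|^2-\lambda s(\|K\|^2-S)-2\sqrt s\,\langle g,f\rangle+1.21s.$$

Since $g$ is symmetric,
$$\ln\mathbb E\,e^{\lambda\sqrt s\langle g,f\rangle}\ge\ln\big(1+\tfrac12\lambda^2sS\big)\ge\tfrac12\lambda^2sS-2\lambda^4s^2 .$$
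The terms in $S$ cancel, and $2\lambda^4s^2=\lambda s/200$. A move is made only when $\|K\|^2>2/\lambda$, so
$$\ln\frac{\mathbb E\,\Phi(z')}{\Phi(z)}\ge\tfrac12\lambda^2s\|K\|^2-0.61\lambda s\ge\frac{\lambda s}4 .$$

Therefore $e^{-\lambda st/4}\Phi(z_t)$, stopped when the algorithm ends, is a submartingale. It starts at or above $e^{-4\lambda}$. It ends at or below 1 on success, and at or below $e^{-5\lambda}$ on failure. The success probability is thus at least $e^{-4\lambda}-e^{-5\lambda}\ge\frac12e^{-8/\eta}$. ∎

### B. The Rounding

Let $J(t)=\int_0^te^{-u^2/2}du$. To each $x\in(-1,1)$ attach numbers $t,a,b$ by
$$J(t)=\sqrt{7/8}\;x,\qquad a=\sqrt{\tfrac78(1-x^2)}\;e^{t^2/2},\qquad b=\sqrt{1-a^2}.$$
The next lemma shows in particular that $b$ is real.

**Lemma 3.** Put $w=t^2$ and write $a^2=\frac78(1-v)$. Then $0\le v<1$, $w<1.4$, and
$$b^2\ge(1-v)^2\,\ell(w),\qquad\text{where }\ \ell(w)=\tfrac18+0.16w+\tfrac13w^2 .$$

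*Proof.* By symmetry assume $t\ge0$. The function $P(t)=J(t)e^{t^2/2}$ satisfies $P'=1+tP$ and $P(0)=0$, so $P\ge t+t^3/3$. Since $a^2=(\frac78-J^2)e^w$,
$$\frac{d(1-a^2)}{dw}=\frac Pt-a^2\ge(1-a^2)+\frac w3 .$$
At $w=0$ we have $1-a^2=1/8$. Hence
$$1-a^2\ge\tfrac18e^w+\tfrac13(e^w-1-w).$$
The right side exceeds 1 at $w=1.4$, so $w<1.4$. Since $1-a^2=(1+7v)/8$, expanding the right side gives $v\ge\frac17w+\frac{11}{42}w^2$. Finally,
$$\frac{b^2}{(1-v)^2}\ge\frac{1+9v+17v^2}8\ge\ell(w).\qquad∎$$

Let $(x,X)$ satisfy (1) with all $|x_i|<1$, and put $\rho_{ij}=K_{ij}/\sqrt{K_{ii}K_{jj}}$. By the Schur product theorem, $(\rho_{ij}^2)$ is positive semidefinite along with $(\rho_{ij})$.

> **Rounding Algorithm**
>
> i. Draw independent centered Gaussian vectors $Z,Z'$ with covariance matrices $(\rho_{ij})$ and $(\rho_{ij}^2)$.
>
> ii. Output $y_i=\mathrm{sign}(t_i+a_iZ_i+b_iZ_i')$, where $t_i,a_i,b_i$ are attached to $x_i$.

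**Lemma 4.** Let $\tau=7/(4\pi)$. For all $i\ne j$,
$$0\le\mathbb E[y_iy_j]-\tau X_{ij}\le2\rho_{ij}^2 .$$

*Proof.* Write $x,t,a,b,w$ for the numbers of node $i$, use primes for node $j$, and let $\rho=\rho_{ij}$. We have $\mathbb E\,y_i=\sqrt{2/\pi}\,J(t)=\sqrt\tau\,x$. The two standard Gaussians being thresholded have correlation
$$r=aa'\rho+bb'\rho^2,\qquad |r|\le|\rho| .$$

Let $\varphi$ be the standard normal density, and let $\delta=|t-t'|/2$. The derivative of the bivariate normal distribution function with respect to the correlation is the bivariate density. Hence $\mathrm{Cov}(y_i,y_j)=4\varphi(t)\varphi(t')H(r)$, where
$$H(r)=\int_0^r\psi(u)\,du,\qquad \psi(u)=\frac1{\sqrt{1-u^2}}\exp\Big(\frac{(t+t')^2u}{4(1+u)}-\frac{\delta^2u}{1-u}\Big).\tag{2}$$
By Mehler's formula, in terms of Hermite polynomials,
$$H(r)=\sum_{k\ge1}\frac{\mathrm{He}_{k-1}(t)\,\mathrm{He}_{k-1}(t')}{k!}\,r^k .\tag{3}$$

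Put $c_k(t)=\mathrm{He}_{k-1}(t)^2/k!$. Then $c_1=1$, $c_2=w/2$, and $4\varphi(t)^2\sum_kc_k(t)=\mathrm{Var}\,y_i\le1$. The definition of $a$ gives $4\varphi(t)\varphi(t')aa'\rho=\tau K_{ij}$, so
$$\mathbb E[y_iy_j]-\tau X_{ij}=4\varphi(t)\varphi(t')\big(H(r)-aa'\rho\big).$$
By (3) and Cauchy–Schwarz, this is at most $\rho^2+r^2\le2\rho^2$. It remains to prove $H(r)\ge aa'\rho$, which is trivial for $\rho=0$.

**Case $\rho<0$:** We may assume $r<0$, since otherwise $H(r)\ge0$. Let $p=-\rho$ and $q=p(1-p/7)$. As $bb'\ge\frac18\ge\frac17aa'$, we have $|r|\le aa'q$. We claim that
$$\sum_{k\ge2}c_k(t)(a^2q)^k\le b^2p^2 .\tag{4}$$
Given (4) for both nodes, (3) and Cauchy–Schwarz yield $H(r)\ge r-bb'p^2=aa'\rho$.

The term $k=2$ of (4) is at most $\frac{49}{128}w(1-v)^2p^2$. For $k\ge3$, the ratio $q^k/p^2$ increases with $p\in(0,1]$, so $(a^2q)^k\le(3/4)^k(1-v)^2p^2$.

To sum these terms, use (2) with $t'=t$ and $r=3/4$. There the exponent $\xi=wu/(1+u)$ is at most $3w/7\le0.6$, so $e^\xi\le1+\xi+0.62\xi^2\le1+\xi(1+0.266w)$. Moreover $\arcsin\frac34<0.8481$, and
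$$\int_0^{3/4}\frac{u\,du}{(1+u)\sqrt{1-u^2}}=\arcsin\tfrac34-1+\tfrac1{\sqrt7}<0.2261 .$$
Therefore
$$\sum_{k\ge3}c_k(t)\big(\tfrac34\big)^k\le0.8481+0.2261w(1+0.266w)-\tfrac34-\tfrac9{32}w .$$

The left side of (4) is thus at most $(1-v)^2p^2(0.0981+0.328w+0.061w^2)$. The last factor is below $\ell(w)$, because $0.0269-0.168w+0.272w^2$ has negative discriminant. Lemma 3 now gives (4).

**Case $\rho>0$:** Say $x\ge x'$. The last constraint in (1) gives $K_{ij}\le(1-x)(1+x')$, that is, $\rho\le\exp(\operatorname{artanh}x'-\operatorname{artanh}x)$. Since $\frac d{dt}\operatorname{artanh}x=\sqrt{7/8}\,e^{w/2}/a^2\ge1$, we obtain
$$\rho\le e^{-2\delta}.\tag{5}$$

Next we show that $\psi(u)\ge1-1.2\,\delta^2u$ for $0\le u<\rho$. This is clear if $\delta=0$. Otherwise (2) gives
$$\ln\psi(u)\ge\frac{u^2}2-\frac{\delta^2u}{1-u}=-\delta^2u\Big[1+u\Big(\frac1{1-u}-\frac1{2\delta^2}\Big)\Big].$$
Put $\xi=1/(2\delta)$. By (5), $u\le\xi/e$ and $1/(1-u)\le1+\xi$. Since $\xi+\xi^2-2\xi^3<0.53$ for all $\xi>0$, the square bracket is at most $1+0.53/e<1.2$. Consequently
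$$H(u)\ge u-0.6\,\delta^2u^2\qquad(0\le u\le\rho).\tag{6}$$

The quadratic $1.4\,\ell(w)-\frac{49}{128}(w+\frac12)^2$ is positive at zero and has negative discriminant. So Lemma 3 gives $(w+\frac12)^2a^4\le2.8\,b^2$. Cauchy–Schwarz gives $2\delta^2\le(w+\frac12)(w'+\frac12)$. Together these imply
$$\delta^2(aa')^2\le1.4\,bb'.\tag{7}$$

Let $z=aa'\rho$ and $r_1=z+\delta^2z^2/1.4$. By (7), $r_1\le r\le\rho$. By (5), $\delta^2z\le\frac78e^{-2}$, so $r_1\le1.085z$. As $H$ is increasing, (6) yields
$$H(r)\ge H(r_1)\ge z+\delta^2z^2\Big(\frac1{1.4}-0.6\cdot1.085^2\Big)\ge z .\qquad∎$$

### C. Performance Guarantees

**Theorem 1.** Let $0<\varepsilon,\eta\le1/2$. For every graph, a randomized algorithm with running time $2^{O(1/\eta)}\mathrm{poly}(n)$ finds, with probability at least $2/3$, a division into at most two communities with
$$Q\ \ge\ \frac7{8\pi}(1-\varepsilon)^2\,Q_{\rm opt}-\frac{3\eta}{\varepsilon^2}-D .$$

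*Proof.* Try every multiple $\theta\in[-1,1]$ of $\eta$ for which $\mathcal K_\theta$ is nonempty, and keep the best division found. One of these values satisfies $\mathrm{OPT}-2\eta<\theta\le\mathrm{OPT}-\eta$. For this value, by Lemma 2, $O(e^{8/\eta})$ walks find with probability $0.9$ a point $(x,X)\in\mathcal K_\theta$ with $\|K\|^2\le\eta$.

Multiply $x$ by $1-\varepsilon$, and the off-diagonal entries of $X$ by $(1-\varepsilon)^2$. The new covariance matrix is $(1-\varepsilon)^2K+(1-(1-\varepsilon)^2)I$. The new pair satisfies (1), because $(1-\varepsilon)(1-X_{ij})\le1-(1-\varepsilon)^2X_{ij}$. Its variances are at least $\varepsilon$, so its correlations satisfy $|\rho_{ij}|\le|K_{ij}|/\varepsilon$ for $i\ne j$.

Round the new pair. Apply the lower bound of Lemma 4 to the terms $A_{ij}/2m$ of $B$, and the upper bound to the terms $-\mu_i\mu_j$. The diagonal costs at most $D$. This gives
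$$\mathbb E\,y^TBy\ge\tau(1-\varepsilon)^2\theta-2\eta/\varepsilon^2-D .$$
Since $|Q|\le1$, the best of $O(1/\eta)$ roundings has modularity at least $\frac12\mathbb E\,y^TBy-\eta$ with probability $0.9$. Finally, $\theta\ge Q_{\rm opt}-2\eta$ by Lemma 1. ∎

## IV. Approximability of Modularity in Power-law Networks

### A. Power-law Networks

In the $P(\alpha,\beta)$ model of Aiello, Chung and Lu [17], there are $e^\alpha/x^\beta$ nodes of degree $x$, for $1\le x\le\Delta=\lfloor e^{\alpha/\beta}\rfloor$. Dinh and Thai treat these counts as real numbers. We make this precise as follows. A *$P(\alpha,\beta)$ network* is any simple graph with degrees in $[1,\Delta]$ in which, for every $k$, the number of nodes of degree at least $k$ is within 2 of $\sum_{x=k}^\Delta e^\alpha x^{-\beta}$. The edges are otherwise arbitrary.

The exponent $\beta$ is fixed, and implied constants may depend on it. We let $\alpha\to\infty$, since networks of bounded size can be solved exactly. Summing the degree counts gives $\log n=\Theta(\log\Delta)$ and the following facts.

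* If $\beta\ge2$, then $n\sim\zeta(\beta)e^\alpha$. Also $2m\sim\zeta(\beta-1)e^\alpha$ for $\beta>2$, and $2m\sim e^\alpha\ln\Delta$ for $\beta=2$.
* If $\beta<2$, put $\gamma=2-\beta$. Then $2m\sim\Delta^2/\gamma$ and $n=O(\Delta^{\max(1,\beta)}\log\Delta)$, with $n=\Theta(\Delta)$ for $\beta<1$. The nodes of degree at most $x\Delta$ carry a fraction $x^\gamma+o(1)$ of the volume.

For $0<\beta<2$ we have $\int_0^1x^{-\beta}dx>1$, so there is a constant $c>0$ such that
$$\text{at least }(1+c)\Delta\text{ nodes have degree at least }c\Delta.\tag{8}$$

Split $[0,1]$ into consecutive intervals $I_i$ of lengths $\mu_i$, in non-decreasing order of degree, and let $d(u)=d_i$ on $I_i$. For $\beta<2$, uniformly in $u$,
$$d(u)/\sqrt{2m}\ \to\ s_\gamma(u):=\sqrt\gamma\,u^{1/\gamma}.\tag{9}$$

### B. Lower Bounds on Modularity

The first bound adapts the spanning-tree argument of [18] to disconnected graphs.

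**Lemma 5.** In any graph one can find in polynomial time a partition with
$$Q\ge\frac1{2m}\sum_i\min(d_i,2)-6\sqrt{d_{\max}/2m}.$$

*Proof.* Let $S=\sqrt{2m/d_{\max}}$, and take a rooted spanning tree of each component. While some non-root node has a remaining subtree of volume at least $S$, cut the edge above a deepest such node. The resulting pieces are the communities.

There are at most $2m/S$ cuts. Each piece has volume at most $d_{\max}(S+1)$, so the terms $\mu_i\mu_j$ contribute at most $2/S$. An uncut component keeps all its edges. A component with $n'$ nodes and $k\ge1$ cuts keeps at least $n'-2k$ edges. Thus at least $\frac12\sum_i\min(d_i,2)-4m/S$ edges lie inside communities. ∎

For $\beta\le1$ there are too few low-degree nodes for this bound to help. We use explicit neighborhood vectors, as in work on positive discrepancy [19].

**Lemma 6.** If $0<\beta<2$, every $P(\alpha,\beta)$ network has $Q_{\rm opt}\ge\Delta^{\beta/3-1-o(1)}$.

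*Proof.* Let $k=\Delta^{2/3}/\log\Delta$, and let $L$ be the set of nodes with degree in $[k,2k]$. Then $|L|=\Theta(\Delta^\beta k^{1-\beta})$. Define Euclidean unit vectors by $v_i=e_i$ for $i\notin L$, and
$$v_i=\frac1{\sqrt2}\Big(e_i+\frac1{\sqrt{d_i}}\sum_jA_{ij}e_j\Big)\quad\text{for }i\in L .$$
All inner products are nonnegative, and $v_i\cdot v_j\ge1/(2\sqrt{d_i})$ for every edge $ij$ with $i\in L$.

A random hyperplane gives signs with $\mathbb E\,y_iy_j=\frac2\pi\arcsin(v_i\cdot v_j)$, which lies between $\frac2\pi v_i\cdot v_j$ and $v_i\cdot v_j$. Hence
$$2m\cdot\mathrm{OPT}\ge\frac{\sqrt k\,|L|}\pi-\frac1{2m}\Big|\sum_id_iv_i\Big|^2 .$$
Let $l_j\le\Delta$ be the number of neighbors of $j$ in $L$, so that $\sum_jl_j\le2k|L|$. Coordinate $j$ of $\sum_id_iv_i$ is at most $d_j+\sqrt k\,l_j$. The subtracted term is therefore $O(\Delta+k^2|L|/\Delta)$. This is negligible compared with $\sqrt k\,|L|=\Delta^{1+\beta/3-o(1)}$. ∎

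### C. The Critical Exponent

We now describe the limits of power-law networks whose modularity tends to zero. (Modularity of graph limits is studied in [20].) Call $\gamma\in(0,2)$ *flat* if there is a symmetric measurable $h:[0,1]^2\to[0,\infty)$ such that

* **(F1)** $\int h(u,u')\,du'=1$ for almost every $u$;
* **(F2)** $s_\gamma(u)s_\gamma(u')h(u,u')\le1$ almost everywhere;
* **(F3)** $\iint(h(u,u')-1)f(u)f(u')\,du\,du'\le0$ for every bounded $f$.

These conditions express, in turn, that the degrees are correct, that the graph is simple, and that it has no communities. Since $s_\gamma$ increases with $\gamma$, every positive number below a flat one is flat. Define
$$\beta^*=2-\sup\{\gamma:\gamma\text{ is flat}\}.$$

**Lemma 7.** $0.19\le\beta^*\le0.27$.

*Proof.* Let $1<\gamma<2$, $\sigma(u)=1/s_\gamma(u)$ and $\sigma_0=\sigma(1)=\gamma^{-1/2}$. For $q\ge1$, integration gives
$$\Lambda(q):=\int_0^1\min\{q,\sigma_0\sigma(u)\}\,du=\frac{\gamma-(q\gamma)^{1-\gamma}}{\gamma(\gamma-1)} .$$
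So $\Lambda(q)\ge1$ exactly when $(q\gamma)^{1-\gamma}\le\gamma(2-\gamma)$.

Suppose $\gamma$ is flat. Let $\bar h(I,I')$ be the mean of $h$ on a product of intervals. By (F3) and Cauchy–Schwarz,
$$(1-\bar h(I,I'))^2\le(1-\bar h(I,I))(1-\bar h(I',I'))\le1 .$$
Hence $h\le2$ almost everywhere. Letting $u\to1$ in (F1) and (F2) gives $\Lambda(2)\ge1$. This fails at $\gamma=1.81$, where $3.62^{-0.81}>0.35>\gamma(2-\gamma)$.

Now take $\gamma=1.73$ and $\omega=\sqrt{1-\sigma_0^2}$. Here $((1+\omega)\gamma)^{1-\gamma}<0.466<\gamma(2-\gamma)$, so $\Lambda(1+\omega)\ge1$. The function $f_0=(1-\sigma_0\sigma)/\omega$ is at most 1, and
$$f_0(u)f_0(u')+\sigma(u)\sigma(u')-1=\frac{(\sigma(u)-\sigma_0)(\sigma(u')-\sigma_0)}{\omega^2}\ge0 .$$

The integral of $\max(f_0,-1)$ is $(1-\Lambda(1+\omega))/\omega\le0$. Multiply its negative values by a suitable constant in $[0,1]$ to obtain a function $f$ with mean zero and $|f|\le1$.

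We still have $f(u)f(u')\ge1-\sigma(u)\sigma(u')$. Indeed, if at most one of $f_0(u),f_0(u')$ is negative, the product has not decreased. If both are negative, then $\sigma(u),\sigma(u')>1$ and the right side is negative. Therefore $h=1-f(u)f(u')$ satisfies (F1)–(F3), and 1.73 is flat. ∎

### D. Approximation Factors

**Theorem 2.** Fix $\beta>0$ and $\varepsilon\in(0,1)$. Modularity maximization on $P(\alpha,\beta)$ networks behaves as follows.

1. If $\beta\ge2$, it has an algorithm with factor $8\pi/7+\varepsilon$, and in particular one with factor $3.6$. If $\beta>2$, it also has one with factor $\zeta(\beta-1)/(2\zeta(\beta)-1)+\varepsilon$.
2. If $\beta<2$, it has an algorithm with factor $O(\log n)$.
3. If $\beta<\beta^*$, it has an algorithm with factor $1+\varepsilon$.
4. If $\beta^*<\beta<2$ is rational, it has no algorithm with factor $(\log n)^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

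Rationality is used only to compute the degree sequence in the reduction.

*Proof.* We take the four parts in order.

**Case $\beta\ge2$:** The bound of Lemma 5 equals
$$Q_0=(2\zeta(\beta)-1-o(1))\,e^\alpha/2m .$$
For $\beta>2$ it tends to $(2\zeta(\beta)-1)/\zeta(\beta-1)$, which gives the second factor because $Q_{\rm opt}\le1$.

For every $\beta\ge2$ we have $Q_0=\Omega(1/\log n)$ and $D\le\Delta/2m=o(Q_0)$. Apply Theorem 1 with a small constant $\varepsilon'$ and $\eta=\varepsilon'^3Q_0$. The running time is $2^{O(\log n)}\mathrm{poly}(n)$, which is polynomial. Since $Q_0\le Q_{\rm opt}$, the modularity found is at least
$$\Big(\frac7{8\pi}(1-\varepsilon')^2-3\varepsilon'-o(1)\Big)Q_{\rm opt}.$$

**Case $\beta<2$:** Apply (R1) to $B$ with its diagonal set to zero, as in [1]. This gives $y$ with $y^TBy\ge\Omega(\mathrm{OPT}/\log n)-D$. Here $D=O(1/\Delta)$, which is $o(\mathrm{OPT}/\log n)$ by Lemma 6. Lemma 1 completes this case.

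**Case $\beta<\beta^*$:** Since $\beta<1$, we have $m=\Theta(n^2)$. By (R3), it suffices to show that $Q_{\rm opt}$ is bounded away from zero for large $\alpha$.

Suppose instead that $Q_{\rm opt}\to0$ along a sequence of networks with $\alpha\to\infty$. For each network, let $h_\alpha=2mA_{ij}/(d_id_j)$ on $I_i\times I_j$. Then $h_\alpha$ satisfies (F1), and $h_\alpha(u,u')\le2m/(d(u)d(u'))$.

For each $\delta>0$, these functions are uniformly bounded on $[\delta,1]^2$ by (9), and have mass at most $2\delta$ elsewhere by (F1). They are thus uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$. The limit $h$ is symmetric and nonnegative, and it satisfies (F1) and (F2).

Given $f$ with $|f|\le1$, let $x_i$ be its mean on $I_i$. By Lemma 1,
$$\iint(h_\alpha-1)f(u)f(u')=x^TBx\le2Q_{\rm opt}+D\to0 .$$
So $h$ satisfies (F3) as well. Then $2-\beta$ is flat, contradicting $\beta<\beta^*$.

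**Case $\beta^*<\beta<2$:** We reduce from QP. Let $M$ be a nonzero instance of order $N$, scaled so that $\max|M_{ab}|=1$. Fixing the two signs of a largest entry and choosing the others at random shows that $\mathrm{val}(M)\ge1$.

Take $\Delta=N^C$ for a large integer constant $C$, and $e^\alpha=\Delta^\beta$. Round each tail count to the nearest integer, and add one leaf if the degree sum is odd. This gives a degree sequence $d$ of the model, with $n=\mathrm{poly}(N)$.

*A background without communities.* Take a kernel $h$ for some flat $\gamma'>\gamma$. Then $s_\gamma(u)s_\gamma(u')h\le\gamma/\gamma'<1$, and $h\le2$ by the proof of Lemma 7. Average $h$ over the cells of a fine $k\times k$ grid. This keeps (F1) and (F3). It also keeps a constant slack in (F2), because $s_\gamma$ is uniformly continuous.

Next mix in, with small weight, the step kernel with matrix $\mathbf 1\mathbf 1^T-\frac1{2k}(kI-\mathbf 1\mathbf 1^T)$. All entries become positive, and (F3) becomes strict for nonconstant step functions on the grid. We may therefore move to a nearby rational symmetric matrix with the same row sums. The result is a rational step kernel $h$, depending only on $\beta$, that satisfies (F1), (F3) and
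$$h\ge c_0,\qquad s_\gamma(u)s_\gamma(u')h(u,u')\le1-2c_0\tag{10}$$
for some $c_0>0$.

Let $U_i$ be the union of the intervals of all nodes of degree $d_i$, and set
$$W^0_{ij}=\frac{d_id_j}{2m}\,\bar h(U_i,U_j).$$
By (F1), row $i$ of $W^0$ sums to $d_i$. By (F3), $W^0-dd^T/2m$ is negative semidefinite. By (9) and (10), $c_0d_id_j/2m\le W^0_{ij}\le1-c_0$ for large $\Delta$. Nodes of equal degree have equal rows.

*Planting the instance.* There are at most $\Delta$ distinct degrees. So (8) provides at least $c\Delta/2$ disjoint pairs of nodes, each pair having a common degree of at least $c\Delta$. Form $N$ groups of $l=\lfloor c\Delta/2N\rfloor$ pairs. Let $\chi_a$ equal $+1$ and $-1$ on the two nodes of each pair in group $a$, and zero elsewhere. Put
$$W=W^0+c_1\sum_{a,b}M_{ab}\,\chi_a\chi_b^T .$$
The row sums are unchanged. For a small constant $c_1>0$ we have $c_0d_id_j/4m\le W_{ij}\le1$.

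For $x\in[-1,1]^n$ let $\xi_a=\chi_a^Tx/2l\in[-1,1]$. Then
$$x^T(W-dd^T/2m)\,x\le4c_1l^2\,\xi^TM\xi .\tag{11}$$
Equality holds when $x=\sum_a\xi_a\chi_a$, because $W^0\chi_a=0$ and $d^T\chi_a=0$.

*Realizing the degrees.* Include each pair $i<j$ as an edge independently with probability $W_{ij}$. The diagonal of $W$ sums to at most $n\le 2m$. Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors show that, with high probability,
$$\max_{x,x'\in[-1,1]^n}|x^T(A-W)x'|=O(\sqrt{nm}).\tag{12}$$
In particular, the degrees differ from $d$ by $O(\sqrt{nm})$ in total. Delete edges at nodes whose degree is too large. Then no degree exceeds its target, and the total deficit is even and $O(\sqrt{nm})$.

While the deficit is positive, choose deficient nodes $i,j$, allowing $i=j$ if that node lacks at least two edges. Let $T$ and $T'$ be the sets of nodes outside $\{i,j\}$ that are not adjacent to $i$ and to $j$, respectively. Each set omits at most $\Delta+2$ nodes, so by (8) each has volume $\Omega(m)$. Hence $\mathbf 1_T^TW\mathbf 1_{T'}=\Omega(m)$.

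Since $n=o(m)$, (12) gives an edge $pq$ with $p\in T$ and $q\in T'$. Replace it by $ip$ and $jq$. The graph stays simple, and the deficit drops by two. Only $O(\sqrt{nm})$ edges are ever changed, so (12) holds throughout with a larger constant. We end with a $P(\alpha,\beta)$ network $G$ whose degrees are exactly $d$.

*Decoding.* By (12), Lemma 1(c), and the equality case of (11),
$$2m\cdot\mathrm{OPT}\ge4c_1l^2\,\mathrm{val}(M)-O(\sqrt{nm}).$$
Suppose an algorithm has factor $R=(\log n)^{1-\varepsilon}$. By Lemma 1(b), its output on $G$ yields $y$ with $y^TBy\ge\mathrm{OPT}/2R$. By (11) and (12), the corresponding vector $\xi$ satisfies
$$\xi^TM\xi\ge\frac{\mathrm{val}(M)}{2R}-O\Big(\frac{\sqrt{nm}}{l^2}\Big).$$

The error term is $O(N^2\sqrt n/\Delta)=N^2\Delta^{-\Omega(1)}$, which is at most $1/N$ for large $C$. As $M$ has zero diagonal, $\xi$ can be rounded to signs one coordinate at a time without loss. We have thus approximated QP within $3R=O((\log N)^{1-\varepsilon})$ in randomized polynomial time, and (R2) finishes the proof. ∎

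*Remark.* One may instead round each count $e^\alpha/x^\beta$ down, adding a leaf for parity. This changes the profile (9), so Lemma 7 is specific to our convention. The conclusions for $\beta>1$ are unaffected, and only the kernel in (10) must be replaced. For $1<\beta<2$, the nodes of degree at most $x\Delta$ then have volume
$$\big(\tfrac12+o(1)\big)\Delta^2\sum_{k\ge1}\min(x,k^{-1/\beta})^2 .$$
The sum is at least $x^2\zeta(2/\beta)$, with equality at $x=1$. Hence $d(u)^2/2m\le2u/\zeta(2)+o(1)$. One can then take $h=1-0.19f(u)f(u')$, where $f=-3/2$ on $[0,0.4]$ and $f=1$ elsewhere.

## V. Discussion

The approximability of modularity changes twice as the exponent decreases. It is constant for $\beta\ge2$, essentially logarithmic between $\beta^*$ and 2, and arbitrarily close to 1 below $\beta^*$.

The proofs also qualify the link between power laws and communities proposed in [1]. For $\beta>2$ and for $\beta<\beta^*$, the degrees alone force the modularity to stay above a positive constant. For $\beta^*<\beta<2$, our construction with $M=0$ gives power-law networks with modularity $n^{-\Omega(1)}$.

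The algorithms are of theoretical interest, and we report no experiments. At $\beta=2$ in particular, the running time is a polynomial of very large degree. We do not claim that $8\pi/7$ is the best constant, and we prove no hardness for $\beta\ge2$. At the single exponent $\beta=\beta^*$ we have only the factor $O(\log n)$, and the exact value of $\beta^*$ is open.
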